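\documentclass[onecolumn,amsmath,amssymb,aps,pra]{revtex4-2}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\result}[2]{\par\medskip\noindent\textbf{Result #1.} \emph{#2}\par\medskip}

\begin{document}

\title{Color Hallucinations on Uneven Hue Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ring model of hue tuning can hallucinate any hue because it assigns equally many neurons to each, but cortical hue maps are not so even. We ask which smooth, positive densities of preferred hue retain a smooth circle of spontaneous tuning curves, one for every hue, when the cosine connectivity and the rectifier with negative threshold are left unchanged. We prove that all tuning curves on such a circle cover the same share of the cube root of the density. A non-uniform density must have no first harmonic and at least three peaks, and it can succeed at only finitely many values of the recurrent coupling. For every $N\ge4$ and every peak-to-trough ratio greater than one, we then construct from an elliptic function a density with $N$ peaks that succeeds at exactly $N-3$ couplings. As the ratio grows, these converge to the optimal couplings known for a ring of $N$ neurons. Finally, whenever the circle exists, it attracts every continuous, non-negative initial activity with a nonzero population vector.
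\end{abstract}

\maketitle

\section{Introduction}

Chromatic signals reach the primary visual cortex (V1) along two cone-opponent pathways, which define the axes of the Derrington-Krauskopf-Lennie (DKL) plane \cite{DKL}. Within V1, small patches of tissue respond to the whole circle of hues \cite{Xiao}. They do not treat all hues alike. Responses to red and blue are over-represented \cite{Liu}, and the two pathways contribute unequally \cite{Li}.

Burstein, Reid, Thomas, and Cowan \cite{Burstein} describe such a patch by a rectified neural field on the DKL circle, adapted from the ring model of orientation tuning \cite{BenYishai,Hansel}. With no stimulus, a negative threshold, and strong enough recurrence and inhibition, their network generates a tuning curve on its own, which they interpret as a color hallucination. Its hue is set by the initial state and can be anything, since the model is rotationally invariant. If a patch can hallucinate every hue, must it represent every hue equally?

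Experience with continuous attractors suggests that it must. Heterogeneity typically breaks a circle of steady states into a few isolated ones \cite{Zhang,Kilpatrick,Sagodi}. Exact or approximate continua can be recovered by training or designing the connectivity \cite{Darshan,Biswas,Clark}, and they survive heterogeneous delays, which do not enter the steady-state equation \cite{Delays}. The closest result for the unmodified cosine connectivity is that of Noorman et al.\ \cite{Noorman}. They found that $N$ identical, equally spaced rectified neurons have a continuum of steady states at $N-3$ special couplings. Their mechanism uses the finiteness of the network: the dynamics are linear while the set of active neurons stays fixed, and the continuum is a polygon of line attractors. On a smooth hue map the active set changes with every displacement, and that argument is unavailable.

In this article, we show that the answer to our question is no, and that the exceptions are tightly constrained. We derive conditions that every successful smooth, positive map must obey, and we prove that only the uniform map succeeds at infinitely many couplings. We then construct arbitrarily uneven maps that succeed at exactly $N-3$ couplings. They form a path from the uniform ring to the $N$-neuron ring along which an exact continuous attractor is never lost.

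Our guide is an analogy with Ulam's problem of bodies that float in every position, the firing threshold playing the part of the waterline. In the plane, that problem has a large family of solutions at relative density one half \cite{Auerbach} and elliptic-function solutions at other densities \cite{Wegner}; a centroaffine relative is treated in \cite{Bialy}. Our equations differ from these, and we use none of their results.

\section{Model}

\subsection{Uneven Hue Maps}

Let $\rho(\theta)$ be the density of neurons preferring hue $\theta$. Throughout, $\rho$ is positive, infinitely differentiable, and $2\pi$-periodic. We write $\bar\rho$ for its mean and $\hat\rho_k=\int_{-\pi}^{\pi}\rho e^{ik\theta}d\theta$. Without a stimulus, the activity obeys
\begin{equation}\label{model}
\tau_0\frac{\partial a}{\partial t}=-a+\beta[h-T]_+,\qquad
h(\theta,t)=\int_{-\pi}^{\pi}\big[J_0+J_1\cos(\theta-\phi)\big]a(\phi,t)\rho(\phi)\,d\phi,
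\end{equation}
where $[z]_+=\max(z,0)$. We assume $\tau_0,\beta,J_1>0$ and $T<0$, and we call $K=\beta J_1$ the \emph{coupling}. The model of \cite{Burstein} is the case $\rho=1$. Multiplying $\rho$ by a constant only rescales $J_0$ and $J_1$.

\subsection{Hue Rings}

A steady state in which $h-T$ changes sign is a \emph{tuning curve},
\begin{equation}\label{curve}
a=\beta A[z]_+,\qquad z(\theta)=\cos(\theta-\psi)-\cos\alpha,\qquad A>0,\quad 0<\alpha<\pi .
\end{equation}
Its hue is $\psi$, and its \emph{active arc} runs from $\theta_1=\psi-\alpha$ to $\theta_2=\psi+\alpha$. For a function of hue, the subscripts $1$ and $2$ denote its values at these cutoffs.

A \emph{hue ring} is a family of tuning curves, one for each $\psi$, with $A(\psi)$ and $\alpha(\psi)$ smooth and $2\pi$-periodic. We call $K$ \emph{admissible} for $\rho$ if a hue ring exists for some $J_0$ and some $T<0$. For a uniform map, every $K>1/(\pi\bar\rho)$ is admissible \cite{Hansel,Burstein}.

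\section{Results}

\subsection{Reduction of the Network Dynamics}

Put $v(\theta)=(\cos\theta,\sin\theta,1)^\top$, $e_3=(0,0,1)^\top$, and $\mathsf J=\diag(J_1,J_1,J_0)$. Then $h-T=Y\cdot v$, where $Y=\mathsf J\int av\rho\,d\theta-Te_3$ obeys
\begin{equation}\label{reduced}
\tau_0\frac{dY}{dt}=-Y+\beta\mathsf JF(Y)-Te_3,\qquad
F(Y)=\int[Y\cdot v]_+v\rho\,d\theta=MY,\qquad
M=\int_{Y\cdot v>0}vv^\top\rho\,d\theta .
\end{equation}
A tuning curve has $Y=AX$ with $X=(\cos\psi,\sin\psi,-\cos\alpha)^\top$. There $M$ is positive definite. It is also the derivative of $F$, because the integrand of $F$ vanishes at the cutoffs. We will need the moments
\begin{equation}
I_0=\int_{\theta_1}^{\theta_2}z\rho\,d\theta,\qquad
I_1=\int_{\theta_1}^{\theta_2}z\cos(\theta-\psi)\rho\,d\theta,\qquad
M_\circ=\int_{-\pi}^{\pi}vv^\top\rho\,d\theta .
\end{equation}

Let a prime denote $d/d\psi$ along a hue ring. From $Y=\beta\mathsf JMY-Te_3$ and $Y'=\beta\mathsf JMY'$ we obtain
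\[
MY'\cdot Y=Y'\cdot MY-T(MY')_3 .
\]
Since $M$ is symmetric, $(MY')_3=0$. The total activity $\beta F_3(Y)$ is therefore the same for all hues, and so is $Y_3$. With the constant $\gamma=Y_3/F_3(Y)$, the ring satisfies
\begin{equation}\label{ring}
X=\mathsf DF(X),\qquad \mathsf D=\diag(K,K,\gamma),\qquad\text{so that}\qquad
I_1=\frac1K,\quad \gamma=-\frac{\cos\alpha}{I_0}.
\end{equation}
Conversely, given a smooth periodic $\alpha(\psi)$ solving (\ref{ring}), the only remaining steady-state condition is
\begin{equation}\label{amp}
AI_0(\gamma-\beta J_0)=-T .
\end{equation}
Such a solution thus gives a hue ring exactly when $\beta J_0<\gamma$.

By (\ref{ring}), the sign of $\cos\alpha$ is constant along a ring. We call the ring \emph{narrow} if $\gamma<0$, \emph{half-wave} if $\gamma=0$, and \emph{broad} if $\gamma>0$.

\subsection{Steady-State Solutions}

\subsubsection{Half-Wave Rings}\label{half}

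If $\alpha\equiv\pi/2$, equation (\ref{ring}) reads $K\int[\cos(\theta-\psi)]_+e^{i\theta}\rho\,d\theta=e^{i\psi}$. Applying $\partial_\psi^2+1$ gives $\rho(\psi+\pi/2)=\rho(\psi-\pi/2)$. For a $\pi$-periodic density, the integral equals $\frac\pi2\bar\rho e^{i\psi}+\frac14\hat\rho_2e^{-i\psi}$. A half-wave ring therefore exists if and only if
\begin{equation}\label{halfwave}
\rho(\theta+\pi)=\rho(\theta),\qquad \hat\rho_2=0,\qquad K=\frac{2}{\pi\bar\rho},\qquad J_0<0 .
\end{equation}
For example, $\rho=1+\frac12\cos4\theta$ favors the four cardinal DKL directions and yet can hallucinate every hue. For all other rings the width is an unknown function of hue, and the problem is nonlinear in $\rho$.

\subsubsection{The Cube-Root Law}

Suppose $\gamma\ne0$ and let $G=\mathsf D^{-1}$. The symmetric matrix $M-G$ annihilates the independent vectors $Y$ and $Y'$. Differentiating $Y\cdot v_i=0$ gives
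\begin{equation}\label{ends}
Y'\cdot v_1=-A\theta_1'\sin\alpha,\qquad Y'\cdot v_2=A\theta_2'\sin\alpha .
\end{equation}
The vector $p=\frac12(\theta_2'v_1+\theta_1'v_2)$ is thus orthogonal to $Y$ and $Y'$, and its third component is $1$. Hence $M=G+\mu pp^\top$ for a smooth scalar $\mu(\psi)$.

Let $\eta=\diag(1,1,-1)$ and $\langle U,W\rangle=U^\top\eta W$. Then $\langle v,v\rangle=0$ and $\langle v_1,v_2\rangle=-2\sin^2\alpha$. In particular $\tr(M\eta)=0$, which gives
\begin{equation}\label{sigma}
\mu\,\theta_1'\theta_2'\sin^2\alpha=\frac2K-\frac1\gamma\equiv4\sigma .
\end{equation}
If $\sigma$ were zero, $\mu$ would vanish near a critical point of $\alpha$, where $\theta_1'=\theta_2'=1$. This is impossible, because
\[
M'=\rho_2\theta_2'\,v_2v_2^\top-\rho_1\theta_1'\,v_1v_1^\top
\]
is nonzero there. So $\theta_1'$ and $\theta_2'$ never vanish, and both are positive. Finally, $p\cdot Y'=0$ implies $Y'\cdot M'Y'=0$, which by (\ref{ends}) says that
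\begin{equation}\label{cube}
\rho_1(\theta_1')^3=\rho_2(\theta_2')^3 .
\end{equation}
Half-wave rings satisfy this too, by (\ref{halfwave}). Taking cube roots, we conclude:

\result{1}{Along a hue ring, both the total activity and the integral of $\rho^{1/3}$ over the active arc are independent of the hue.}

We accordingly use the coordinate $x=\int_0^\theta\rho^{1/3}d\phi$, in which the circle has length $L$. We regard $\theta$, $r=\rho^{1/3}$, and $V=rv$ as functions of $x$, with a dot for $\partial_x$, so that $\dot\theta=1/r$. The active arcs of a ring are the intervals $[x-w,x+w]$ for one fixed \emph{half-width} $w\in(0,L/2)$. For any such interval, on a ring or not, define
\begin{equation}\label{defs}
f(x,w)=\sqrt{r_1r_2}\,\sin\alpha,\qquad n=\frac{V_1+V_2}{f},\qquad C(x,w)=\frac{2\,\partial_wf}{f^3}.
\end{equation}
Note that $n\cdot X=0$ and $\dot M=V_2V_2^\top-V_1V_1^\top$.

Since $X\cdot\dot V_1=\sin\alpha=-X\cdot\dot V_2$, the vector $\dot n$ is orthogonal to $X$ and lies in the span of $V_1$ and $V_2$. Since $\langle V_1,V_2\rangle=-2f^2$, we have $\langle n,n\rangle=-4$, and hence $\dot n=\nu(V_2-V_1)$ for a scalar $\nu$. Pairing with $V_2-V_1$ gives $4f^2\nu=-\partial_w\langle V_1,V_2\rangle/f=4\partial_wf$. Thus every density obeys the identity
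\begin{equation}\label{kin}
\partial_x(nn^\top)=C\,\partial_xM .
\end{equation}
On a ring with $\gamma\neq0$, equation (\ref{cube}) gives $\theta_1'=2r_2/(r_1+r_2)$ and $\theta_2'=2r_1/(r_1+r_2)$. Equations (\ref{sigma}) and (\ref{kin}) then yield
\begin{equation}\label{rankone}
M=G+\sigma nn^\top,\qquad C=1/\sigma .
\end{equation}
On a half-wave ring, $n=2e_3$ and $C=0$. In all cases, \textbf{$C$ is independent of $x$ on a ring}.

\subsubsection{Constraints on the Hue Map}

The rank-one structure (\ref{rankone}) restricts both the map and the coupling. In Appendix \ref{appA} we prove the following.

\result{2}{Let $\rho$ be non-uniform and admit a hue ring. Then (a) $\hat\rho_1=0$; (b) $d\rho/d\theta$ changes sign at least six times, so $\rho$ has at least three peaks; and (c) only finitely many couplings are admissible.}

Two consequences of $\hat\rho_1=0$ will be used repeatedly. First, for every $\psi$ and every $0<\alpha<\pi$,
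\begin{equation}\label{mono}
\frac{\partial I_1}{\partial\alpha}=\sin\alpha\int_{\theta_1}^{\theta_2}\cos(\theta-\psi)\rho\,d\theta>0 .
\end{equation}
For $\alpha>\pi/2$, this is seen by integrating over the inactive arc instead. Every tuning curve satisfies $I_1=1/K$, so its hue and the coupling determine its width. Admissible couplings therefore correspond one-to-one to the half-widths of rings.

Second, suppose that $\hat\rho_2=0$ as well, so that $M_\circ=\pi\bar\rho\diag(1,1,2)$. Because $F(-X)=F(X)-M_\circ X$, exchanging the active and inactive arcs pairs narrow rings with broad ones:
\begin{equation}\label{comp}
w\mapsto\frac L2-w,\qquad \frac1K\mapsto\pi\bar\rho-\frac1K,\qquad \frac1\gamma\mapsto2\pi\bar\rho-\frac1\gamma .
\end{equation}
The new $1/K$ is positive by (\ref{mono}), and the new $1/\gamma$ is nonzero because $F_3(-X)>0$.

\subsubsection{Elliptic Hue Maps}

We now construct uneven maps with narrow and broad rings. For $0<\epsilon<1$ and $\kappa\ge1$, let $y(\theta)$ oscillate between $y(0)=\epsilon$ and $1$ according to
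\begin{equation}\label{ode}
y^2\Big(\frac{dy}{d\theta}\Big)^2=(y-\epsilon)(1-y)\big[y^2+\kappa(1+\epsilon)y+\kappa\epsilon\big].
\end{equation}
Equivalently, $y$ starts from rest and solves $d^2y/d\theta^2+y=\kappa\epsilon^2y^{-3}-\frac12(\kappa-1)(1+\epsilon)$. Its half-period is
\begin{equation}\label{period}
\Theta=\int_\epsilon^1\frac{y\,dy}{\sqrt{(y-\epsilon)(1-y)[y^2+\kappa(1+\epsilon)y+\kappa\epsilon]}} .
\end{equation}
This equals $\pi/2$ at $\kappa=1$ and decreases strictly to zero as $\kappa\to\infty$. For each integer $N\ge3$, exactly one $\kappa>1$ gives $\Theta=\pi/N$. With that choice we set
\[
\rho_{N,\epsilon}=\text{const}\cdot y^{-3},\qquad \bar\rho=1 .
\]
This density is real analytic and even. It has period $2\pi/N$, exactly $N$ peaks, and peak-to-trough ratio $\epsilon^{-3}$. Its cube root is an elliptic function of $x$. Appendix \ref{appB} finds all of its hue rings.

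\result{3}{For every $N\ge4$ and $0<\epsilon<1$, the map $\rho_{N,\epsilon}$ has exactly $N-3$ admissible couplings, $K_2>K_3>\dots>K_{N-2}$. They satisfy $1/K_m+1/K_{N-m}=\pi$. For $m<N/2$, every tuning curve on the ring at $K_m$ has $(m-1)\pi/N<\alpha<m\pi/N$. The map $\rho_{3,\epsilon}$ has no admissible coupling.}

Each narrow ring is located by the unique zero, in a specified interval, of the explicit function (\ref{H}). No smallness of the unevenness is assumed.

\subsubsection{Comparison with the $N$-Neuron Ring}

As $\epsilon\to1$, the map $\rho_{N,\epsilon}$ becomes uniform. The opposite limit is derived in Appendix \ref{appC}.

\result{4}{Fix $N\ge4$. As $\epsilon\to0$, the measure $\rho_{N,\epsilon}\,d\theta$ converges weakly to $N$ equal, equally spaced point masses, and for $2\le m\le N-2$,}
\begin{equation}\label{Dm}
\frac1{K_m}\longrightarrow D_m\equiv\frac\pi N\left(m-\frac{\sin(2\pi m/N)}{\sin(2\pi/N)}\right).
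\end{equation}

With $J_E=2\pi K$, these limits are the optimal excitations that Noorman et al.\ \cite{Noorman} obtained for $m$ active neurons out of $N$. Each of their optimal couplings is thus the endpoint of a family of exact continuous attractors on smooth maps.

\subsection{Stability Analysis}

Fix an admissible $K$ and take $\beta J_0<\gamma$. On the ring, the Jacobian of (\ref{reduced}) is $(\beta\mathsf JM-1)/\tau_0$, and $\beta\mathsf JM$ is similar to the symmetric matrix
\begin{equation}\label{sym}
M^{1/2}\mathsf DM^{1/2}-(\gamma-\beta J_0)\,M^{1/2}e_3e_3^\top M^{1/2}.
\end{equation}
The first term fixes $M^{1/2}Y$ and $M^{1/2}Y'$. We claim that its third eigenvalue, $\Lambda=\det(\mathsf DM)$, is less than $1$.

If $\gamma\le0$, then $\Lambda\le0$. If $\gamma>0$, then $\cos\alpha<0$, while (\ref{rankone}) and (\ref{mono}) give
\[
0<\int_{\theta_1}^{\theta_2}\cos(\theta-\psi)\rho\,d\theta=\sigma n_3^2\cos\alpha .
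\]
So $\sigma<0$, and $\Lambda=1+\sigma\,n\cdot\mathsf Dn<1$.

All eigenvalues of (\ref{sym}) are therefore at most $1$. Equality holds only on vectors $M^{1/2}Z$ with $Z$ in the span of $Y$ and $Y'$ and with $(MZ)_3=0$, that is, for $Z$ parallel to $Y'$. This proves the first statement below. Appendix \ref{appD} proves the second.

\result{5}{At each point of a hue ring, the Jacobian of (\ref{reduced}) has one zero eigenvalue, along the ring, and two negative eigenvalues. At the same parameters, every solution of (\ref{model}) with continuous initial activity $a(\theta,0)\ge0$ and nonzero population vector $\int a(\theta,0)e^{i\theta}\rho\,d\theta$ converges uniformly to a single tuning curve of the ring.}

\section{Discussion}

A network that can hallucinate every hue need not represent every hue equally. The density of neurons may vary by any factor, while the spontaneous tuning curves form an attracting circle with no drift. What distinguishes the uniform map, among smooth positive ones, is that it keeps this ability over an interval of couplings. On an uneven map, any sufficiently small change in the gain $\beta$ destroys the ring. This matters for the account in \cite{Burstein}, where the gain varies with attention and with hallucinogens.

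Two of the constraints involve no model parameters. A map with only one or two peaks, such as one concentrated smoothly around the two ends of the L$-$M axis, admits no hue ring at any coupling. Where a ring does exist, the cube-root law determines the widths of all its tuning curves from the width of any one.

We have not classified all maps that admit a ring. In particular, our lower bound is three peaks and our examples begin at four. Three peaks fail within the elliptic family, but we do not know whether they always fail. The proofs also depend on the cosine connectivity and on the rectifier, and they concern spontaneous activity only.

\appendix

\section{Constraints on the Hue Map}\label{appA}

We use the Sturm--Hurwitz theorem \cite{OT}: a nonzero continuous periodic function orthogonal to all trigonometric polynomials of degree at most $k$ changes sign at least $2k+2$ times. For half-wave rings, parts (a) and (b) of Result 2 follow from this and (\ref{halfwave}). In the first two subsections we therefore assume $\gamma\ne0$.

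\subsection{The First Harmonic}

Let $S(x)=VV^\top\eta$, so that $M\eta=\int_{x-w}^{x+w}S$. Shifting the integration variable gives
\[
\int_0^L[M\eta,\,S_1+S_2]\,dx=\int_{-2w}^{2w}\int_0^L[S(x+\zeta),S(x)]\,dx\,d\zeta=0,
\]
because the inner integral of the commutator is odd in $\zeta$. Moreover,
\[
(S_1+S_2)n=-2f^2n,\qquad n^\top\eta(S_1+S_2)=-2f^2n^\top\eta,
\]
so $nn^\top\eta$ commutes with $S_1+S_2$. Substituting (\ref{rankone}) leaves $[G\eta,M_\circ\eta]=0$, that is, $(1/K+1/\gamma)\hat\rho_1=0$. But $1/K=I_1<I_0<1/|\gamma|$. Hence $\hat\rho_1=0$.

\subsection{The Number of Peaks}

Write $\rho_\theta=d\rho/d\theta$ and $dv/d\theta=\Omega v$. The antisymmetric matrix $\Omega$ commutes with $G$. For a first-degree trigonometric polynomial $g=U\cdot v$, integration by parts and (\ref{rankone}) give
\begin{equation}\label{parts}
\int_{\theta_1}^{\theta_2}zg\rho_\theta\,d\theta=X^\top[M,\Omega]U=\sigma\,(\Omega X\cdot n)(n\cdot U),\qquad
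\Omega X\cdot n=\frac{(r_2-r_1)\sin\alpha}{f}.
\end{equation}
Suppose that $\rho$ is non-uniform and that $\rho_\theta$ has at most four sign changes. Then two or four points $c_i$ divide the circle into arcs on which $\rho_\theta$ is alternately $\ge0$ and $\le0$.

First, $\rho$ cannot be constant on an active arc. If it were, we could slide the arc forward until it just passed the end of the maximal interval of constancy. There $\rho_\theta$ would have one sign without vanishing identically. This contradicts (\ref{parts}) with $U=X$, which says that $\int_{\theta_1}^{\theta_2}z^2\rho_\theta\,d\theta=0$.

Now choose an active arc with $r_1=r_2$. One exists because $r(x+w)-r(x-w)$ has mean zero. By (\ref{parts}) and $\hat\rho_1=0$, the function $\rho_\theta$ is orthogonal on the circle to $g+[z]_+\tilde g$ for all first-degree $g$ and $\tilde g$. The following cases are exhaustive.

\emph{No $c_i$ lies in the open inactive arc.} Then $\rho$ is monotone there with equal end values, so $\rho_\theta$ vanishes there. Hence $\rho_\theta$ is orthogonal to all functions $g+z\tilde g$. These are all the trigonometric polynomials of degree at most two, contradicting the Sturm--Hurwitz theorem.

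\emph{At most two $c_i$ lie in the open active arc.} Choose $\tilde g$ whose zeros in that arc are exactly these points and are simple. Then $[z]_+\tilde g\rho_\theta$ has one sign and zero integral. So $\rho$ is constant on the active arc, which we have excluded.

\emph{The points $c_1,c_2,c_3$ lie in the open active arc and $c_4$ in the open inactive arc.} Choose $g\ne0$ vanishing at $c_2$ and $c_4$. By interpolation, choose $\tilde g$ so that $g+z\tilde g$ vanishes at $c_1,c_2,c_3$. This polynomial has at most four zeros, counted with multiplicity, and has opposite signs at $\theta_1$ and $\theta_2$. Its zeros in the active arc are therefore exactly those three, all simple. So $g+[z]_+\tilde g$ vanishes only at the four $c_i$ and changes sign at each. It cannot be orthogonal to $\rho_\theta$.

\subsection{The Number of Couplings}

Suppose that infinitely many couplings are admissible. The half-widths of their rings are distinct and accumulate at some $w_*\in[0,L/2]$. We show that $\rho$ is uniform. By (\ref{ring}), the function $\Gamma(x,w)=I_1\cos\alpha/I_0$ is independent of $x$ at each of these half-widths.

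\emph{The case $w_*=0$.} For fixed $x$ and small $w$, we have $I_0\sim\frac23\rho\alpha^3$, $I_0-I_1\sim\frac1{15}\rho\alpha^5$, and $\alpha\sim w/r(x)$. Thus
\[
\Gamma=1-\frac{3w^2}{5r(x)^2}+o(w^2),
\]
and $r$ must be constant.

\emph{The case $w_*=L/2$.} Here $\alpha\to\pi$. Since $\hat\rho_1=0$, we get $I_1\to\int\cos^2(\theta-\psi)\rho\,d\theta$. This limit is independent of $\psi$, so $\hat\rho_2=0$. Now (\ref{comp}) returns us to the first case.

\emph{The case $0<w_*<L/2$.} We first show that $\rho$ is analytic. The plane curve $\xi(x)=\sqrt r\,(\cos\frac\theta2,\sin\frac\theta2)$ has $\det(\xi,\dot\xi)=\frac12$, so $\ddot\xi=-q\xi$ for a smooth function $q$. Also $f=\det(\xi_1,\xi_2)$. The determinant identity
\[
\det(\xi_1,\xi_2)\det(\dot\xi_1,\dot\xi_2)-\det(\dot\xi_1,\xi_2)\det(\xi_1,\dot\xi_2)=\det(\xi_1,\dot\xi_1)\det(\xi_2,\dot\xi_2)
\]
and the equation for $\xi$ give, respectively,
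\begin{equation}\label{liou}
f(f_{xx}-f_{ww})-f_x^2+f_w^2=1,\qquad f_{xx}+2f_{xw}+f_{ww}=-4q(x+w)f .
\end{equation}
Because $\partial_xC$ vanishes at half-widths accumulating at $w_*$, both $C$ and $C_w$ are constant on the line $w=w_*$. On that line,
\[
f_w=\tfrac12Cf^3,\qquad f_{ww}=\tfrac12C_wf^3+\tfrac34C^2f^5 .
\]
The first equation of (\ref{liou}) becomes an analytic ordinary differential equation for the positive function $f(\cdot,w_*)$, which is therefore analytic. By the second equation, $q$ is analytic. So are $\xi$, $r=|\xi|^2$, $\theta(x)$, and $\Gamma$. The identity theorem now gives $\partial_x\Gamma=0$ for all $w\in(0,L/2)$, and the expansion in the first case shows that $r$ is constant.

\section{Hue Rings of the Elliptic Maps}\label{appB}

Fix $N\ge3$. The symmetry of the map gives $\hat\rho_1=\hat\rho_2=0$. By (\ref{halfwave}), there is a half-wave ring exactly when $N$ is even. By (\ref{comp}), it remains to find the narrow rings.

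In this appendix we rescale the density so that $r=(\kappa\epsilon^2)^{1/4}/y$. The quartic in (\ref{ode}) has no linear term, and $\dot r=-y^{-1}dy/d\theta$. Therefore
\begin{equation}\label{P}
\dot r^2=P(r)\equiv-r^4+b_2r^2-2b_1r-1,\qquad \ddot r=\tfrac12P'(r),
\end{equation}
for constants $b_1$ and $b_2$, where $b_1>0$ because $\kappa>1$. Primes on $P$ denote derivatives in $r$. The function $r(x)$ is even and has period $2\ell$, with $\ell=L/(2N)$. Its critical points are the multiples of $\ell$, all nondegenerate, and $\theta(j\ell)=j\pi/N$.

If $w=j\ell$, then $r_1\equiv r_2$ and $\alpha\equiv j\pi/N$. Equation (\ref{defs}) gives $C=2\cos\alpha/(r_1\sin\alpha)^3$, which is not constant unless $\alpha=\pi/2$. We may therefore assume that $w$ is not a multiple of $\ell$.

\subsection{Integration along the Moving Arc}

Fix $w$, and define the functions of $x$
\[
s=r_1+r_2,\qquad \delta=r_2-r_1,\qquad \Pi=r_1r_2,\qquad u=\dot s/\delta .
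\]
The analytic function $\delta$ has isolated zeros, since $\dot\delta(0)=2\dot r(w)\ne0$. Away from them, (\ref{P}) gives
\[
\delta^2\dot u=\tfrac12\delta\,[P'(r_1)+P'(r_2)]-[P(r_2)-P(r_1)]=-s\delta^3 .
\]
So $\dot u=-s\delta$ and $\dot s=u\delta$, and $u^2+s^2$ is locally constant. In particular $u$ has no poles. We may write
\begin{equation}\label{chi}
u+is=\lambda e^{2i\chi},\qquad 0<\chi<\frac\pi2,\qquad \dot\chi=\frac\delta2,
\end{equation}
with a constant $\lambda>0$. This step is Euler's addition theorem for elliptic integrals, in the form familiar from the B\"acklund transformation of the modified Korteweg--de Vries equation \cite{Wadati}.

Next put $Q=\frac12(su-\dot\delta)$, so that $\dot\Pi=Q\delta$. We claim that
\begin{equation}\label{Q}
2\Pi\dot Q=\delta\,(1+Q^2-\Pi^2).
\end{equation}
After multiplication by $\delta$, this says $2\Pi(\ddot\Pi-Q\dot\delta)-\dot\Pi^2=\delta^2(1-\Pi^2)$. The terms in $\dot r_1\dot r_2$ cancel from the left side, leaving
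\[
\Pi\,[r_2P'(r_1)+r_1P'(r_2)]-\frac{2\Pi}{\delta}\,[r_1P(r_2)-r_2P(r_1)]-r_2^2P(r_1)-r_1^2P(r_2).
\]
This expression is linear in $P$. On the monomials $1,r,r^2,r^4$ it takes the values $-\delta^2,\,0,\,0,\,\Pi^2\delta^2$, which proves (\ref{Q}).

Recall that $f=\sqrt\Pi\sin\alpha$, and let $\tilde f=(Q\sin\alpha-\cos\alpha)/\sqrt\Pi$. Using $\dot\alpha=-\delta/(2\Pi)$ and (\ref{Q}), we find $\partial_xf=\dot\chi\tilde f$ and $\partial_x\tilde f=-\dot\chi f$. Hence
\begin{equation}\label{k}
f=k_1\cos\chi+k_2\sin\chi,\qquad k_2=f\sin\chi+\tilde f\cos\chi,
\end{equation}
where $k_1$ and $k_2$ are independent of $x$.

\subsection{The Ring Condition}

The arc centered at $x=0$ has $\alpha=\theta(w)$. We show that $w$ is the half-width of a narrow ring if and only if $\theta(w)<\pi/2$ and $k_2=0$. The $(3,3)$ entry of (\ref{kin}) is
\begin{equation}\label{33}
\partial_x(s^2/f^2)=Cs\delta=-C\dot u .
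\end{equation}

On a narrow ring, $C$ is a positive constant, by (\ref{sigma}) and (\ref{rankone}). Integrating (\ref{33}) gives
\[
\lambda^2\sin^22\chi=(k_1\cos\chi+k_2\sin\chi)^2(\text{const}-C\lambda\cos2\chi).
\]
This holds on an interval of $\chi$, hence for all real $\chi$. Evaluating at a zero of the squared factor shows that $k_1k_2=0$. If $k_1=0$, then $s^2/f^2=2\lambda(\lambda+u)/k_2^2$, which makes $C$ negative. So $k_2=0$.

Conversely, suppose $k_2=0$. Then $s^2/f^2=2\lambda(\lambda-u)/k_1^2$, and (\ref{33}) shows that $C$ is the constant $2\lambda/k_1^2$. By (\ref{kin}), the symmetric matrix $G=M-nn^\top/C$ is independent of $x$. The shift $x\mapsto x+2\ell$ conjugates $G$ by the rotation through $2\pi/N$. Since $N\ge3$, it follows that $G=\diag(g_1,g_1,g_0)$.

Because $n\cdot X=0$, we have $F(X)=GX$ for all $x$. If $\theta(w)<\pi/2$, evaluation at $x=0$ gives $g_1=I_1>0$ and $g_0=-I_0/\cos\alpha<0$. Finally, $\dot\psi=\frac12(1/r_1+1/r_2)>0$, so the family is smoothly parameterized by hue. It is a narrow solution of (\ref{ring}).

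\subsection{Counting the Rings}

We evaluate $k_2$ at $x=0$. From now on $r$, $\dot r$, $\ddot r$, and $\theta$ are taken at the argument $w$, and the values at $x=0$ are
\[
u=\frac{\ddot r}{\dot r},\qquad \lambda=\sqrt{u^2+4r^2},\qquad Q=ru-\dot r,\qquad \tan\chi=\frac{\lambda-u}{2r}.
\]
Substitution in (\ref{k}) gives $k_2=-r^{-1}H\cos\chi\sin\theta$, where
\begin{equation}\label{H}
H(w)=\cot\theta+\dot r-R,\qquad R=\tfrac12r(u+\lambda).
\end{equation}
We must count the zeros of $H$ with $\theta<\pi/2$. On each interval $j\ell<w<(j+1)\ell$, we claim that
\begin{equation}\label{dH}
\frac{dH}{dw}=b_1\frac{\lambda-u}{2\lambda}-\frac Hr\,(2\cot\theta-H).
\end{equation}
To verify this, note that (\ref{P}) and (\ref{H}) imply
\[
\frac{du}{dw}=b_2-6r^2-u^2,\qquad 1+\dot r^2=3r^4-b_2r^2+2ru\dot r,\qquad R^2=ruR+r^4 .
\]
Together with $\cot^2\theta=(R-\dot r)^2+H(2\cot\theta-H)$, these give
\begin{align*}
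\frac{d}{dw}(\cot\theta+\dot r)+\frac Hr(2\cot\theta-H)&=b_2r-4r^3-uR+\lambda\dot r,\\
\frac{dR}{dw}&=\tfrac12(u+\lambda)\dot r+\frac{R(b_2-6r^2-u^2)+2r^2\dot r}{\lambda}.
\end{align*}
The difference of the right sides is $(b_2r-2r^3-u\dot r)(\lambda-u)/(2\lambda)$. The first factor equals $b_1$, which proves (\ref{dH}).

Since $b_1>0$ and $\lambda>u$, \textbf{$H$ has positive slope at every zero}. Each interval therefore contains at most one zero. Only the intervals with $j<N/2$ are relevant.

For $j=0$, both $\cot\theta$ and $R$ equal $r(0)/w+O(w)$, so $H\to0$ as $w\to0$. If $H$ vanished at some $w_0$ in this interval, it would be negative on $(0,w_0)$. By (\ref{dH}) it would also be increasing there, contradicting its limit at $0$.

For $j\ge1$, we have $u\to+\infty$ at the left end and $u\to-\infty$ at the right end. Hence $H$ runs from $-\infty$ to $\cot[(j+1)\pi/N]$. If $j+1<N/2$, there is exactly one zero. If $j+1>N/2$, there is none. If $j+1=N/2$, then $H\to0$ and $dH/dw\to b_1>0$ at the right end. So $H$ is negative near that end, and again there is no zero.

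There is thus one narrow ring for each integer $m=j+1$ with $2\le m<N/2$, and no other. Its active arcs span strictly between $m-1$ and $m$ periods of $\rho$, which gives the bounds on $\alpha$. Adding the broad partners (\ref{comp}), and the half-wave ring when $N$ is even, gives $N-3$ rings. By (\ref{mono}), their couplings are distinct and decrease with $w$. This proves Result 3.

\section{The Limit of $N$ Neurons}\label{appC}

The bracket in (\ref{ode}) is at least $\kappa y$. Equation (\ref{period}) therefore gives $\pi/N\le\pi/\sqrt\kappa$, so $1<\kappa\le N^2$. The same bound shows that, for fixed $y_0>0$, the set $\{y\le y_0\}$ lies within $\pi\sqrt{y_0}$ of the peaks. Outside this set $y^{-3}\le y_0^{-3}$, whereas
\[
\int_{-\pi}^{\pi} y^{-3}d\theta\ \ge\ (1+3N^2)^{-1/2}\int_\epsilon^1y^{-2}dy\longrightarrow\infty .
\]
So the normalized density concentrates at the peaks, with mass $2\pi/N$ at each.

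Let $\Phi_m$ consist of $m$ angles spaced by $2\pi/N$ and symmetric about zero, and let $\alpha_0=(m-1)\pi/N$ be the largest. Summing the trigonometric series gives
\begin{equation}\label{sums}
\frac{2\pi}N\sum_{\phi\in\Phi_m}\sin^2\phi=D_m,\qquad
\frac{2\pi}N\sum_{\phi\in\Phi_m}(\cos\phi-\cos\alpha_0)\cos\phi=D_{m-1}.
\end{equation}

Fix $2\le m<N/2$, and choose $\psi\in\{0,\pi/N\}$ so that $\psi+\Phi_m$ consists of peaks. The active arc with this hue contains those peaks and stays at least $\pi/N$ from all others. By reflection symmetry $r_1=r_2$, so $n$ is orthogonal to $(-\sin\psi,\cos\psi,0)$. Equation (\ref{rankone}) then gives
\begin{equation}\label{sin2}
\frac1{K_m}=\int_{\theta_1}^{\theta_2}\sin^2(\theta-\psi)\rho\,d\theta .
\end{equation}

Take any sequence $\epsilon\to0$ along which $\alpha$ converges. If its limit exceeds $\alpha_0$, then (\ref{sin2}) tends to $D_m$, as required.

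Suppose instead that the limit is $\alpha_0$. Then $1/K_m=I_1\to D_{m-1}$ by (\ref{sums}). But the arc always contains the inner halves of its two outermost peaks, so (\ref{sin2}) gives $D_{m-1}\ge\frac12(D_m+D_{m-2})$. This is false, because $D_m+D_{m-2}-2D_{m-1}$ is a positive multiple of $\sin[2\pi(m-1)/N]>0$.

Hence $1/K_m\to D_m$ for $m<N/2$. The other cases follow from $D_m+D_{N-m}=\pi$ and Result 3.

\section{Global Convergence}\label{appD}

Fix an admissible $K$ and $\beta J_0<\gamma$. We first list the nonzero steady states for an arbitrary real threshold $T'$.

If $h-T'$ changes sign, (\ref{mono}) shows that $X$ lies on the ring, and (\ref{amp}) forces $T'<0$. Otherwise $h-T'\ge0$ everywhere and $F(Y)=M_\circ Y$. Let $Y_\perp$ denote the first two components of $Y$, and $M_\perp$ the corresponding block of $M_\circ$. Since $\hat\rho_1=0$, we have $Y_\perp=KM_\perp Y_\perp$. Letting $\alpha$ increase to $\pi$ in (\ref{mono}) shows that $KM_\perp-1$ is positive definite, so $Y_\perp=0$. The state is then homogeneous, with
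\[
(1-2\pi\bar\rho\beta J_0)Y_3=-T' .
\]
On the ring, $I_0>\int_{-\pi}^\pi z\rho\,d\theta=-2\pi\bar\rho\cos\alpha$. Thus $\beta J_0<\gamma<1/(2\pi\bar\rho)$, and again $T'<0$. For the actual threshold $T<0$, the state $a=0$ is not steady, so the steady states are the ring and one homogeneous state.

We now use the standard energy of a symmetric threshold-linear network \cite{Hahnloser},
\[
E[a]=\tfrac12B[a]+T\int a\rho\,d\theta,\qquad B[a]=\int\Big(\frac{a^2}\beta-ah\Big)\rho\,d\theta .
\]
Non-negativity of $a$ is preserved by (\ref{model}), and direct differentiation gives
\[
\tau_0\frac{dE}{dt}\le-\frac1\beta\int\big(a-\beta[h-T]_+\big)^2\rho\,d\theta .
\]
To bound the solutions, minimize $B$ over non-negative $a\in L^2$ with $\int a\rho\,d\theta=1$. The interaction term is bounded and weakly continuous on this set, so a minimizer exists. With a Lagrange multiplier $T'$, it satisfies $a=\beta[h-T']_+$ and $B[a]=-T'$. We have just shown that $T'<0$. Hence $B[a]\ge|T'|(\int a\rho\,d\theta)^2$ for all $a\ge0$.

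Since $E$ does not increase, the total activity and $Y$ remain bounded. The function $a(\cdot,t)-e^{-t/\tau_0}a(\cdot,0)$ is then uniformly bounded and uniformly Lipschitz in $\theta$, so the orbit is precompact in the uniform norm. By LaSalle's principle, its limit set is a connected set of steady states. It is either the homogeneous state or a subset of the ring.

In the first case all neurons are eventually active, and $\tau_0\,dY_\perp/dt=(KM_\perp-1)Y_\perp$. This equation is expanding, so $Y_\perp$ must vanish at late times. The axis $Y_\perp=0$ is invariant in both time directions under the Lipschitz system (\ref{reduced}). Hence $Y_\perp(0)=0$, which means that the initial population vector is zero.

In the second case we use the principle of linearized stability for a curve of equilibria of a $C^1$ vector field \cite{Pruss}. If the Jacobian at a point of the curve has a simple zero eigenvalue and otherwise negative eigenvalues, every solution that comes close enough to that point converges to a point of the curve. So $Y(t)$ converges, and (\ref{model}) gives uniform convergence of $a$. This completes the proof of Result 5.

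\begin{thebibliography}{99}
\bibitem{DKL} A. M. Derrington, J. Krauskopf, and P. Lennie, J. Physiol. \textbf{357}, 241 (1984).
\bibitem{Xiao} Y. Xiao, A. Casti, J. Xiao, and E. Kaplan, NeuroImage \textbf{35}, 771 (2007).
\bibitem{Liu} Y. Liu et al., Hierarchical representation for chromatic processing across macaque V1, V2, and V4, Neuron \textbf{108}, 538 (2020).
\bibitem{Li} P. Li, A. K. Garg, L. A. Zhang, M. S. Rashid, and E. M. Callaway, Cone opponent functional domains in primary visual cortex combine signals for color appearance mechanisms, Nat. Commun. \textbf{13}, 6344 (2022).
\bibitem{Burstein} Z. Burstein, D. D. Reid, P. J. Thomas, and J. D. Cowan, Pattern forming mechanisms of color vision, arXiv:2304.07615 (2023).
\bibitem{BenYishai} R. Ben-Yishai, R. L. Bar-Or, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA \textbf{92}, 3844 (1995).
\bibitem{Hansel} D. Hansel and H. Sompolinsky, Modeling feature selectivity in local cortical circuits, in \emph{Methods in Neuronal Modeling}, 2nd ed. (MIT Press, 1998).
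\bibitem{Zhang} K. Zhang, J. Neurosci. \textbf{16}, 2112 (1996).
\bibitem{Kilpatrick} Z. P. Kilpatrick and B. Ermentrout, Wandering bumps in stochastic neural fields, arXiv:1205.3072 (2012).
\bibitem{Sagodi} \'A. S\'agodi, G. Mart\'in-S\'anchez, P. Sok\'o\l, and I. M. Park, Back to the continuous attractor, arXiv:2408.00109 (2024).
\bibitem{Darshan} R. Darshan and A. Rivkind, Learning to represent continuous variables in heterogeneous neural networks, Cell Rep. \textbf{39}, 110612 (2022).
\bibitem{Biswas} T. Biswas, A. Stanoev, S. Romani, and J. E. Fitzgerald, From the fly connectome to exact ring attractor dynamics, bioRxiv (2024).
\bibitem{Clark} D. G. Clark, L. F. Abbott, and H. Sompolinsky, Symmetries and continuous attractors in disordered neural circuits, bioRxiv (2025).
\bibitem{Delays} Heterogeneous delays bias bump stability while preserving a continuous attractor, arXiv:2612.27747 (2026).
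\bibitem{Noorman} M. Noorman, B. K. Hulse, V. Jayaraman, S. Romani, and A. M. Hermundstad, Maintaining and updating accurate internal representations of continuous variables with a handful of neurons, Nat. Neurosci. \textbf{27}, 2207 (2024).
\bibitem{Auerbach} H. Auerbach, Studia Math. \textbf{7}, 121 (1938).
\bibitem{Wegner} F. Wegner, Floating bodies of equilibrium. Explicit solution, arXiv:physics/0603160 (2006).
\bibitem{Bialy} M. Bialy, G. Bor, and S. Tabachnikov, Self-B\"acklund curves in centroaffine geometry and Lam\'e's equation, arXiv:2010.02719 (2020).
\bibitem{OT} V. Ovsienko and S. Tabachnikov, \emph{Projective Differential Geometry Old and New} (Cambridge University Press, 2005).
\bibitem{Wadati} M. Wadati, J. Phys. Soc. Jpn. \textbf{36}, 1498 (1974).
\bibitem{Hahnloser} R. H. R. Hahnloser, H. S. Seung, and J.-J. Slotine, Neural Comput. \textbf{15}, 621 (2003).
\bibitem{Pruss} J. Pr\"uss, G. Simonett, and R. Zacher, J. Differential Equations \textbf{246}, 3902 (2009).
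\end{thebibliography}

\end{document}
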